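# WHEN SUMMABLE ERRORS ARE NECESSARY IN COMMON FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct two linear firmly nonexpansive operators on $\ell^2$ and an almost cyclic control for which the residuals of all inexact orbits tend to zero if and only if the error bounds are summable. We also determine how nearly balanced the control in such an example can be. Given a nondecreasing function $D\ge1$, its balance function can be $O(D)$ if and only if $\int_2^\infty dt/(tD(t)\log t)<\infty$.

**Keywords:** approximate fixed point, balance function, firmly nonexpansive mapping, inexact orbit, infinite product.

**MSC:** 47H09, 47H10, 47J26.

## 1 Introduction

Summability has been the standard hypothesis on the errors of a fixed point iteration since the work of Ostrowski [8] on strict contractions. Butnariu, Reich and Zaslavski [5] showed that summable errors preserve the convergence of the iterates of a nonexpansive mapping. The corresponding statement for approximate fixed points appears in [11]. Reich and Zaslavski [12] recently extended it to finite families of mappings.

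To state their result, call a control $r:\{0,1,\dots\}\to\{1,\dots,m\}$ *$N$-almost cyclic* if any $N$ consecutive values of $r$ include all the indices $1,\dots,m$.

**Theorem 1** ([12, Theorem 4]). *Let $T_1,\dots,T_m$ be nonexpansive self-mappings of a complete metric space $(X,\rho)$ and let $r$ be $N$-almost cyclic. Suppose that $\rho(y_n,y_{n+1})\to0$ whenever $k\geq 0$ and $y_{n+1}=T_{r(n+k)}y_n$ for all $n$. If $\sum_n\epsilon_n<\infty$ and*

$$\rho(x_{n+1},T_{r(n)}x_n)\le\epsilon_n,\qquad n\ge0, \tag{1}$$

*then*

$$\rho(x_n,x_{n+1})\to0\quad\text{and}\quad\rho(x_n,T_ix_n)\to0,\quad i=1,\dots,m. \tag{2}$$

Summability is known to be necessary for the *convergence* of inexact orbits [9]. Conclusion (2) asks for much less, and for averaged mappings it can survive much larger errors. The following is a special case of a result of Bravo, Cominetti and Pavez-Signé.

**Theorem 2** ([4, Corollary 3.5]). *Let $T=(1-\alpha)I+\alpha S$, where $0<\alpha<1$ and $S$ is a nonexpansive self-mapping of a Banach space. If $\{x_n\}$ is bounded and $\|x_{n+1}-Tx_n\|=O(n^{-a})$ with $1/2<a<1$, then $\|x_n-Tx_n\|=O(n^{1/2-a})$.*

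Moreover, the residuals of cyclic products of firmly nonexpansive mappings with a common fixed point decay at a uniform rate in Hilbert space [2, Theorem 3.4 and Remark 3.5]. Uniform behavior of exact orbits is the usual source of stability under nonsummable errors; compare [10]. One might therefore expect that summability can be relaxed in Theorem 1, at least for firmly nonexpansive mappings of a Hilbert space.

We show that it cannot be relaxed at all, even for two linear operators and $N=3$. We then show that an integral test on the balance function of the control marks exactly where such examples become possible.

## 2 Common fixed point problems

Let $H$ be a real Hilbert space and let $r$ be $N$-almost cyclic. We consider nonexpansive mappings $T_1,\dots,T_m:H\to H$ for which there are $z\in H$ and $\bar c\in(0,1]$ such that

$$\|T_ix-z\|^2+\bar c\,\|x-T_ix\|^2\le\|x-z\|^2,\qquad x\in H,\quad i=1,\dots,m. \tag{3}$$

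This is the sufficient condition given in [12] for the hypothesis of Theorem 1 on exact orbits. It holds with $\bar c=1$ for firmly nonexpansive mappings with a common fixed point $z$.

Given $\epsilon=\{\epsilon_n\}\subset[0,\infty)$, we call a sequence satisfying (1) an *$\epsilon$-orbit*. We say that $\epsilon$ is *tolerated* if every $\epsilon$-orbit satisfies (2). By Theorem 1, all summable sequences are tolerated.

Intervals of indices always consist of integers. The *balance function* of $r$ (see, for example, [1]) is

$$B_r(n)=\max\big|\#\{t\in J:r(t)=i\}-\#\{t\in J':r(t)=i\}\big|,$$

where the maximum is over all $i$ and all intervals $J,J'$ of equal length at most $n$. For a nondecreasing function $D:[1,\infty)\to[1,\infty)$, put

$$\mathcal I(D)=\int_2^\infty\frac{dt}{t\,D(t)\log t}.$$

Our main results are as follows.

**Theorem 3.** *Let $\mathcal I(D)<\infty$ and $m\ge2$. There exist linear firmly nonexpansive operators $T_1,\dots,T_m$ on $\ell^2$, with $T_i=I$ for $i\ge3$, and an $(m+1)$-almost cyclic control $r$ with $B_r(n)=O(D(n))$, which tolerate only the summable sequences.*

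*More precisely, whenever $\sum_n\epsilon_n=\infty$, the quantity*

$$\limsup_{n\to\infty}\ \min\{\|x_n-x_{n+1}\|,\ \|x_n-T_1x_n\|,\ \|x_n-T_2x_n\|\} \tag{4}$$

*is positive for some $\epsilon$-orbit in the closed unit ball, and infinite for another $\epsilon$-orbit.*

**Theorem 4.** *Let $\mathcal I(D)=\infty$. Let $T_1,\dots,T_m:H\to H$ be nonexpansive and satisfy (3), and let $r$ be $N$-almost cyclic with $B_r(n)=O(D(n))$. Then:*

*(a) if $\epsilon_n\to0$, every bounded $\epsilon$-orbit satisfies (2);*

*(b) some positive, nonincreasing, nonsummable sequence is tolerated.*

Thus, under (3), the summability assumption can always be weakened if $B_r(n)=O(\log\log n)$. For every $\beta>0$, it can be necessary when $B_r(n)=O((\log\log n)^{1+\beta})$.

The value $N=m+1$ in Theorem 3 is the least possible. Indeed, an $m$-almost cyclic control repeats one permutation, so $B_r\le1$ and Theorem 4 applies.

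The test concerns the class of all controls with $B_r=O(D)$. We do not claim that every control with a large balance function admits such an example.

## 3 Proof of Theorem 3

We write $+$ and $-$ for the indices $1$ and $2$, and identify them with $\pm1$. In this section $C$ denotes absolute constants, which may change from line to line.

The construction borrows the idea of pulse compression by complementary sequences [7] from signal processing. A long flat vector travels along $\mathbb Z$. The control changes the signs of some of its parts, and a filter then turns it into a much shorter flat vector. We repeat this on infinitely many scales.

We begin with a reduction to orthogonal operators, in the spirit of Chernoff's estimate [6].

**Lemma 1.** *Let $U_\pm$ be orthogonal operators on $H$ and let $T_\pm=(2I-U_\pm)^{-1}$. Then $T_\pm$ are firmly nonexpansive and $I-T_\pm=T_\pm(I-U_\pm)$. For all signs $s(0),\dots,s(n-1)$ and all $y_0,\dots,y_n\in H$,*

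$$\|T_{s(n-1)}\cdots T_{s(0)}y_0-y_n\|\le\Big(\sum_{t<n}\|y_t-U_{s(t)}y_t\|^2\Big)^{1/2}+\sum_{t<n}\|y_{t+1}-U_{s(t)}y_t\|.$$

*Proof.* The operators $T_\pm$ and $T_\pm^*$ are the resolvents of the monotone operators $I-U_\pm$ and $I-U_\pm^*$, so they are firmly nonexpansive. The identity $I-T_\pm=T_\pm(I-U_\pm)$ is immediate. It gives $T_\pm-U_\pm=(I-T_\pm)(I-U_\pm)$.

Let $p_n$ be a unit vector and put $p_t=T_{s(t)}^*p_{t+1}$ for $t<n$. Firm nonexpansiveness yields $\sum_t\|p_{t+1}-p_t\|^2\le1$. Furthermore,

$$\langle p_t,y_t\rangle-\langle p_{t+1},y_{t+1}\rangle=\langle p_{t+1}-p_t,\,y_t-U_{s(t)}y_t\rangle+\langle p_{t+1},\,U_{s(t)}y_t-y_{t+1}\rangle.$$

Sum over $t$, apply the Cauchy–Schwarz inequality, and take the supremum over $p_n$. □

Let $\lambda\ge8$ and $1\le d\le\lambda$ be powers of two. Put $\Lambda=d\lambda$ and $\ell=8\Lambda\lambda$. The words

$$A_+=(++-++-)(+-)^{(\lambda-6)/2},\qquad A_-=(+--+--)(+-)^{(\lambda-6)/2}$$

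have length $\lambda$ and sums $2$ and $-2$, respectively. We call

$$W_1=(+-)^{4\Lambda},\qquad W_{-1}=A_+^{4d}A_-^{4d}$$

the *blocks of type $(\lambda,d)$*. Each block has length $8\Lambda$ and sum zero. It begins with $+$, ends with $-$, and has no three equal consecutive signs.

For $\sigma=\pm1$, let $s_\sigma:\mathbb Z\to\{\pm1\}$ be the periodic sequence which spells $W_\sigma$ on $[0,8\Lambda)$. For every finite interval $J$,

$$\Big|\sum_{t\in J}s_\sigma(t)\Big|\le Cd,\qquad\text{and}\qquad\Big|\sum_{t\in J}s_\sigma(t)\Big|\le C\ \text{ if }\ \#J\le\lambda. \tag{5}$$

The next lemma gives a product of rotations which recognizes $\sigma$, wherever it starts reading $s_\sigma$. Undoing the first rotations at the end is the familiar device of reversible computation [3]. Let $e_0,e_1,e_2$ be the standard basis of $\mathbb R^3$.

**Lemma 2.** *There are orthogonal operators $R_p^\pm$ on $\mathbb R^3$, $p\in\mathbb Z$, equal to $I$ for $p\notin[0,5\ell)$, with the following property. For $\sigma=\pm1$ and $t\in\mathbb Z$, define*

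$$\psi_\sigma(t,p)=e_0\quad(p\le0),\qquad\psi_\sigma(t,p+1)=R_p^{s_\sigma(t+p)}\psi_\sigma(t,p).$$

*Then $\psi_\sigma(t,p)=\sigma e_0$ for $p\ge5\ell$, and*

$$\|\psi_\sigma(t+1,p)-\psi_\sigma(t,p)\|\le C/\Lambda\quad\text{for all }t,p. \tag{6}$$

*Proof.* For $0\le p<8\Lambda$, set

$$\alpha(p)=\frac{\pi}{4\Lambda^2}\,\#\{(p_1,p_2)\in[0,\Lambda)^2:p_1+p_2=p\},$$

and extend $\alpha$ with period $8\Lambda$. Its maximum is $\pi/(4\Lambda)$ and its variation over a period is $\pi/(2\Lambda)$. Let $R_p^s$ be the following rotation.

| Range of $p$ | Plane | Angle |
|---|---|---|
| $[0,\ell)$ | $(e_0,e_1)$ | $s\alpha(p)$ |
| $[\ell,2\ell)$ | $(e_0,e_2)$ | $s\alpha(p-2\Lambda)$ |
| $[2\ell,3\ell)$ | $(e_1,e_2)$ | $\pi/\ell$ |
| $[3\ell,4\ell)$ | $(e_0,e_2)$ | $-s\alpha(p-2\Lambda)$ |
| $[4\ell,5\ell)$ | $(e_0,e_1)$ | $-s\alpha(p)$ |

Fix $\sigma$ and put $S(t)=\sum_{p=0}^{\Lambda-1}s_\sigma(t+p)$. Since $[0,\ell)$ consists of $\lambda$ periods,

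$$\Theta(t):=\sum_{p=0}^{\ell-1}\alpha(p)s_\sigma(t+p)=\frac{\pi}{4d\Lambda}\sum_{p=0}^{\Lambda-1}S(t+p). \tag{7}$$

Let $G$ be the rotation through $\Theta(t)$ in the plane $(e_0,e_1)$, followed by the rotation through $\Theta(t+2\Lambda)$ in the plane $(e_0,e_2)$. Then

$$\psi_\sigma(t,5\ell)=G^{-1}\operatorname{diag}(1,-1,-1)\,Ge_0 .$$

If $\sigma=1$, then $S=0$ and $G=I$, so this vector is $e_0$.

Let $\sigma=-1$. At least one of the intervals $[t,t+2\Lambda)$ and $[t+2\Lambda,t+4\Lambda)$ lies within a copy of $A_+^{4d}$ or $A_-^{4d}$. Any $\Lambda$ consecutive signs of $A_\pm^{4d}$ have sum $\pm2d$. By (7), one of $\Theta(t)$ and $\Theta(t+2\Lambda)$ equals $\pm\pi/2$. Hence

$$\langle Ge_0,e_0\rangle=\cos\Theta(t)\cos\Theta(t+2\Lambda)=0,$$

and therefore $\psi_\sigma(t,5\ell)=-e_0$.

It remains to prove (6). By (5) and (7),

$$|\Theta(t+1)-\Theta(t)|=\frac{\pi}{4d\Lambda}|S(t+\Lambda)-S(t)|\le C/\Lambda.$$

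For fixed $p$, the vector $\psi_\sigma(t,p)$ is obtained from $e_0$ by at most five rotations in fixed planes. Each angle is either independent of $t$ or of the form

$$\pm\sum_{q\in J}\alpha(q-\kappa)s_\sigma(t+q),$$

where $\kappa\in\{0,2\Lambda\}$ and $J$ is a fixed interval of length at most $\ell$. Split $J$ into at most $\lambda$ full periods and a shorter remainder. Each full period contributes $\Theta(t+\kappa)/\lambda$ to the sum. When $t$ increases by one, summation by parts shows that the contribution of the remainder changes by at most twice the maximum of $\alpha$ plus its variation over a period, that is, by at most $\pi/\Lambda$. Thus every angle changes by at most $C/\Lambda$, and (6) follows. □

For the rest of this section, let

$$H=\ell^2(\mathbb Z;\mathbb R^3)\oplus\ell^2(\mathbb Z;\mathbb R^3)=\ell^2(\mathbb Z;\mathbb R^2\otimes\mathbb R^3),$$

which is isometric to $\ell^2$. Let $Z$ denote the shift $(Zx)(p)=x(p-1)$. An operator $F$ has *width $b$* if $(Fx)(p)$ depends only on the values $x(q)$ with $|q-p|\le b$. In that case $F^*$ also has width $b$. Define the unit vectors

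$$h_L=L^{-1/2}\mathbf 1_{[0,L)}e_0,\qquad u_L=2^{-1/2}(h_L,Z^Lh_L)\in H.$$

The following lemma performs one compression.

**Lemma 3.** *Let $\lambda,d$ be as above and let $k\ge4$ be a power of two. Put $L=\lambda^8$, $L'=kL$ and $\nu=40(L'-L)$. There are orthogonal operators $F,M^+,M^-$ on $H$, a concatenation $s(0),\dots,s(\nu-1)$ of blocks of type $(\lambda,d)$, and vectors $y_0,\dots,y_\nu$ with $y_{n+1}=ZM^{s(n)}y_n$, such that:*

*(i) $F$ commutes with $Z$ and has width $2L'$;*

*(ii) $M^\pm$ fix every vector which vanishes on $[-22L',-17L')$;*

*(iii) every $y_n$ is supported in $[-42L',-38L)$;*

*(iv) $\|y_0-FZ^{-40L'}u_{L'}\|\le2/\lambda$ and $\|y_\nu-Z^{-40L}u_L\|\le2/\lambda$;*

*(v) $\sum_{n<\nu}\|y_{n+1}-y_n\|^2\le C(d^{-1}+k\lambda^{-6})$.*

*Proof.* Let $P,Q$ be the Rudin–Shapiro polynomials of degree $k-1$ [7, 13]. They arise from $(1,1)$ by the recursion $(P,Q)\mapsto(P+\zeta^{2^j}Q,\,P-\zeta^{2^j}Q)$, $j=0,1,\dots$. Their coefficients are $\pm1$, and

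$$P(\zeta)P(\zeta^{-1})+Q(\zeta)Q(\zeta^{-1})=2k.$$

Put $Y=Z^L$, $\mathcal P=(2k)^{-1/2}P(Y)$ and $\mathcal Q=(2k)^{-1/2}Y^kQ(Y)$. These operators and their adjoints commute, and $\mathcal P^*\mathcal P+\mathcal Q^*\mathcal Q=I$. Consequently,

$$F=\frac1{\sqrt2}\begin{pmatrix}I&-I\\Y&Y\end{pmatrix}\begin{pmatrix}\mathcal P^*&\mathcal Q^*\\-\mathcal Q&\mathcal P\end{pmatrix}$$

is orthogonal and satisfies (i). For every $f\in\ell^2(\mathbb Z;\mathbb R^3)$,

$$F(\mathcal Pf,\mathcal Qf)=2^{-1/2}(f,Yf). \tag{8}$$

Let $\sigma_0,\dots,\sigma_{2k-1}$ be the coefficients of $P(\zeta)+\zeta^kQ(\zeta)$. Define $s$ to agree with $s_{\sigma_i}$ on

$$J_i=[20L'-(i+1)L,\ 20L'-iL),\qquad0\le i<2k,$$

and with $s_1$ on the rest of $[0,\nu)$. Since $8\Lambda$ divides $L$, this word is a concatenation of blocks.

Put $\tau=\lambda^6$ and note that $5\ell\le40\lambda^3\le\tau$. The function

$$\chi(\xi)=\max\{0,\min\{1,\ \xi/\tau-1,\ (L-\xi)/\tau\}\},\qquad\xi\in\mathbb Z,$$

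vanishes outside $(\tau,L)$ and equals one on $[2\tau,L-\tau]$. For $q=iL+\xi$ with $0\le i<2k$ and $0\le\xi<L$, set

$$\sigma(q)=\sigma_i,\qquad\varphi(q)=\frac{\chi(\xi)}{\sqrt{2L'}}\begin{cases}(1,0),&i<k,\\(0,1),&i\ge k.\end{cases}$$

For all other $q$, set $\sigma(q)=1$ and $\varphi(q)=0$. With $f=L^{-1/2}\chi e_0$, we have

$$\|\varphi\otimes e_0-u_{L'}\|^2=\|f-h_L\|^2\le\frac{3\tau}{L}=\frac3{\lambda^2},\qquad\|Z\varphi-\varphi\|^2=\frac2{\tau L},\qquad\|\varphi\|\le1. \tag{9}$$

Define $(\hat M^\pm x)(p)=(I\otimes R^\pm_{p+20L'})x(p)$, and let

$$\hat y_0=Z^{-40L'}(\varphi\otimes e_0),\qquad\hat y_{n+1}=Z\hat M^{s(n)}\hat y_n.$$

Given $q$ and $n$, write $t=20L'-q$ and $p=n-t$. We claim that

$$\hat y_n(q+n-40L')=\varphi(q)\otimes\psi_{\sigma(q)}(t,p). \tag{10}$$

This holds for $n=0$. At time $n$, the entry in (10) is acted on by $I\otimes R_p^{s(n)}$ and then shifted. The rotation matters only if $0\le p<5\ell$ and $\varphi(q)\ne0$. In that case $q=iL+\xi$ with $\tau<\xi<L$, so $n=t+p\in J_i$ and $s(n)=s_{\sigma(q)}(t+p)$. This proves (10) by induction.

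Set $M^\pm=F\hat M^\pm F^{-1}$ and $y_n=F\hat y_n$. Property (ii) follows from (i), because $\hat M^\pm$ fix every vector vanishing on $[-20L',-19L')$.

For $n\le21L'$, the vector $\hat y_n$ is supported in $[-40L',-17L')$, so $y_n$ is supported in $[-42L',-15L')$. For $21L'\le n\le\nu$, Lemma 2 and (10) give $\hat y_n=Z^{n-40L'}(\mathcal Pf,\mathcal Qf)$. By (8), for these $n$,

$$y_n=2^{-1/2}Z^{n-40L'}(f,Yf).$$

Since $L'\ge4L$ and $\nu\ge30L'$, these facts and (9) prove (iii) and (iv).

Finally, $\sigma(q-1)=\sigma(q)$ whenever $\varphi(q)\ne0$. By (10), the entry of $\hat y_{n+1}-\hat y_n$ at $q+n-40L'$ is therefore

$$(\varphi(q-1)-\varphi(q))\otimes\psi_{\sigma(q-1)}(t+1,p)+\varphi(q)\otimes\big(\psi_{\sigma(q)}(t+1,p)-\psi_{\sigma(q)}(t,p)\big).$$

The second term vanishes unless $0<p<5\ell$. For fixed $q$, this leaves fewer than $5\ell$ values of $n$. Hence (6) and (9) yield

$$\sum_{n<\nu}\|y_{n+1}-y_n\|^2\le\frac{4\nu}{\tau L}+\frac{C\ell}{\Lambda^2}\le\frac{160k}{\lambda^6}+\frac{8C}{d},$$

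which is (v). □

*Proof of Theorem 3.* **Step 1: the operators.** For $j\ge3$, put

$$\lambda_j=2^{\lfloor(3/2)^j\rfloor},\qquad L_j=\lambda_j^8,\qquad k_j=L_{j+1}/L_j.$$

Then $\lambda_j\ge8$ and $4\le k_j\le2^{12}\lambda_j^4$. Let $d_j$ be the largest power of two not exceeding $\min\{\lambda_j,D(\lambda_j)\}$.

The integral of $1/(t\log t)$ from $\lambda_{j-1}$ to $\lambda_j$ tends to $\log(3/2)$. Since $D$ is nondecreasing and $\mathcal I(D)<\infty$, it follows that $\sum_j1/D(\lambda_j)<\infty$. Hence $\sum_j1/d_j<\infty$. With $C$ as in Lemma 3(v), we can therefore fix $j_0\ge3$ such that

$$\Big(C\sum_{j\ge j_0}(d_j^{-1}+k_j\lambda_j^{-6})\Big)^{1/2}+\sum_{j\ge j_0}\frac4{\lambda_j}\le\frac18. \tag{11}$$

For $j\ge j_0$, apply Lemma 3 to $(\lambda_j,d_j,k_j)$. This gives operators $F_j,M_j^\pm$, a word $\omega_j$, and vectors $y_n^j$. Define

$$V_{j_0}=I,\qquad V_{j+1}=V_jF_j,\qquad v_j=V_jZ^{-40L_j}u_{L_j},\qquad v=v_{j_0}.$$

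The orthogonal operator $V_j$ commutes with $Z$. It has width $4L_j\le L_{j+1}$, because $2\sum_{j_0<i\le j}L_i\le4L_j$. By (ii), the operators $V_jM_j^\pm V_j^{-1}$ fix every vector vanishing on

$$\Delta_j=[-23L_{j+1},-16L_{j+1}).$$

Being orthogonal, they map the subspace of vectors supported in $\Delta_j$ onto itself.

The intervals $\Delta_j$ are pairwise disjoint. Let $M^\pm$ be the orthogonal operator which equals $V_jM_j^\pm V_j^{-1}$ on the vectors supported in $\Delta_j$, for every $j\ge j_0$, and fixes the vectors vanishing on all $\Delta_j$. Set

$$U_\pm=ZM^\pm,\qquad T_\pm=(2I-U_\pm)^{-1}.$$

**Step 2: exact orbits which approach $v$.** By (iii), $V_jy_n^j$ is supported in $[-43L_{j+1},-34L_j)$. This interval meets no $\Delta_i$ with $i\ne j$. Thus $\{V_jy_n^j\}_n$ is an exact orbit of $U_\pm$ under the word $\omega_j$. By (iv), it starts within $2/\lambda_j$ of $v_{j+1}$ and ends within $2/\lambda_j$ of $v_j$.

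For $J>j_0$, let $\Omega_J=\omega_{J-1}\omega_{J-2}\cdots\omega_{j_0}$, read from left to right, and let $T_{\Omega_J}$ be the corresponding product of the operators $T_\pm$. Concatenate the above orbits in this order, replacing the last vector of each, except the final orbit, by the first vector of the next. The resulting jumps and the errors at the two ends total at most $\sum_j4/\lambda_j$. Lemma 1, (v) and (11) give

$$\|T_{\Omega_J}v_J-v\|\le1/8. \tag{12}$$

The vector $v_J$ is supported in $[-44L_J,-34L_J)$, which meets no $\Delta_i$. Hence

$$\|v_J-T_\pm v_J\|\le\|v_J-U_\pm v_J\|=\|v_J-Zv_J\|=(2/L_J)^{1/2}.$$

A product of $n$ operators $T_\pm$ thus moves $v_J$ by at most $n(2/L_J)^{1/2}$. Choose $j_0<J_1<J_2<\cdots$ inductively so that the product corresponding to $\Omega_{J_1}\cdots\Omega_{J_{i-1}}$ moves $v_{J_i}$ by at most $1/8$.

Let $r$ be the infinite word $\Omega_{J_1}\Omega_{J_2}\cdots$, and let $t_i$ be the length of $\Omega_{J_1}\cdots\Omega_{J_i}$. By (12), the exact orbit $\{z^i_t\}_t$ of $T_\pm$ under $r$ which starts at $v_{J_i}$ satisfies

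$$\|z_t^i\|\le1\quad(t\ge0),\qquad\|z^i_{t_i}-v\|\le1/4. \tag{13}$$

**Step 3: residuals near $v$.** The support of $v$ lies to the right of all $\Delta_j$. Therefore $U_\pm^nv=Z^nv$, which tends weakly to zero. If $U_\pm x=x$, then $\langle x,v\rangle=\langle x,U_\pm^nv\rangle\to0$. So $v$ is orthogonal to $\ker(I-U_\pm)=\ker(I-T_\pm)$, and hence lies in the closure of the range of $(I-T_\pm)^*$.

Choose $q_\pm$ with $\|(I-T_\pm)^*q_\pm-v\|\le1/4$. By (13), $\langle q_\pm,(I-T_\pm)z^i_{t_i}\rangle\ge1/2$. Thus there is $\gamma>0$ such that

$$\|z^i_{t_i}-T_\pm z^i_{t_i}\|\ge\gamma\quad\text{for all }i\text{ and both signs}. \tag{14}$$

**Step 4: the control.** The word $r$ is a concatenation of blocks. It has no three equal consecutive signs, so it is $3$-almost cyclic.

A segment of $r$ of length at most $n$ consists of complete blocks, whose sums vanish, and at most two parts of blocks. By (5), such a part of a block of type $(\lambda_j,d_j)$ has sum of absolute value at most $C$ if $n\le\lambda_j$, and at most $Cd_j\le CD(n)$ otherwise. The number of plus signs in a segment is half the sum of its length and its signed sum. Hence $B_r(n)\le CD(n)$.

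If $m>2$, put $T_3=\dots=T_m=I$ and insert the indices $3,\dots,m$ after every third sign. Any $m+1$ consecutive entries then contain each new index once, together with three consecutive signs of the old word. The new control is therefore $(m+1)$-almost cyclic.

In two segments of equal length, the counts of each new index differ by at most one, and the total numbers of signs differ by at most three. So the bound $B_r=O(D)$ persists. Exact orbits only acquire pauses. After renumbering the times, (13) and (14) hold with $t_i\to\infty$ and $r(t_i)\in\{1,2\}$.

**Step 5: the inexact orbits.** Let $\sum_n\epsilon_n=\infty$ and $A>0$. Suppose that an $\epsilon$-orbit has been constructed up to a time $n_0$ with $x_{n_0}=0$. Choose first $i$ and then $n_1$ so that

$$\sum_{t=n_0}^{t_i-1}\epsilon_t\ge A,\qquad\sum_{t=t_i+1}^{n_1-1}\epsilon_t\ge A.$$

There are numbers $a_t\in[0,A]$, $n_0\le t\le n_1$, such that

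$$a_{n_0}=a_{n_1}=0,\qquad a_{t_i}=a_{t_i+1}=A,\qquad|a_{t+1}-a_t|\le\epsilon_t.$$

Put $x_t=a_tz_t^i$ for these $t$. By linearity,

$$x_{t+1}-T_{r(t)}x_t=(a_{t+1}-a_t)z^i_{t+1},$$

so (1) holds in view of (13). By (14), all three norms in (4) are at least $\gamma A$ at time $t_i$.

Since $x_{n_1}=0$, the construction can be repeated indefinitely, starting from $x_0=0$. Taking $A=1$ each time gives an orbit in the closed unit ball for which (4) is at least $\gamma$. Taking $A=1,2,3,\dots$ makes (4) infinite. Theorem 3 is proved. □

## 4 Proof of Theorem 4

Multiplying $D$ by a constant, we may assume that $B_r(n)\le D(n)$ for all $n$. Put

$$\delta(x)=\max_i\|x-T_ix\|.$$

This function is $2$-Lipschitz. In the next two lemmas, $\{x_t\}$ is an exact orbit and $g_t=x_t-x_{t+1}$. By (3),

$$\bar c\sum_{t=a}^{b-1}\|g_t\|^2\le\|x_a-z\|^2-\|x_b-z\|^2,\qquad a\le b. \tag{15}$$

If $r$ has period $h$, then $\|x_{t+h}-x_t\|$ is nonincreasing in $t$. We need a substitute for this fact when $r$ is not periodic. Bounds on displacements by sums of squared steps go back to Sakai [14], who considered orthogonal projections.

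**Lemma 4.** *Let $0\le a\le b$, $h\ge1$ and $K\ge\max\{1,B_r(h)\}$ be integers. Then*

$$\|x_{b+h}-x_b\|\le\|x_{a+h}-x_a\|+8\beta,\qquad\text{where}\quad\beta=\Big(NK\sum_{t=a}^{b+h-1}\|g_t\|^2\Big)^{1/2}.$$

*Proof.* Put $w_t=x_{t+h}-x_t$. Since $w_{t+1}=w_t+g_t-g_{t+h}$,

$$\|w_b\|^2\le\|w_a\|^2+4\beta^2+2\Big(\sum_{s=a}^{b-1}\langle g_s,w_s\rangle-\sum_{t=a}^{b-1}\langle g_{t+h},w_t\rangle\Big). \tag{16}$$

For each index $i$ and each $k\geq 1$, pair the $k$-th integer $s\ge a$ satisfying $r(s)=i$ with the $k$-th integer $t\ge a$ satisfying $r(t+h)=i$.

For every $u\ge a$, the difference between the counts of $i$ on $[a,u)$ and $[a+h,u+h)$ equals the difference between its counts on $[a,a+h)$ and $[u,u+h)$. Its absolute value is thus at most $K$. Any $NK$ consecutive values of $r$ contain $i$ at least $K$ times. Consequently, $|s-t|\le NK$ for every pair.

For a pair with $s,t<b$, write

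$$\begin{aligned}\langle g_s,w_s\rangle-\langle g_{t+h},w_t\rangle={}&\langle g_s-g_{t+h},\,x_{t+h}-x_s\rangle\\&+\langle g_s,\,x_{s+h}-x_{t+h}\rangle+\langle g_{t+h},\,x_t-x_s\rangle.\end{aligned}$$

The first term on the right is nonpositive, because $I-T_i$ is monotone. Each of the other two terms, summed over all such pairs, is at most

$$\sum_{\substack{u,u'\in[a,b)\\|u-u'|\le NK}}\|g_u\|\,\|g_{u'+h}\|\le(2NK+1)\sum_{u=a}^{b+h-1}\|g_u\|^2\le3\beta^2.$$

The remaining indices in the two sums in (16) belong to $[a,b)\cap[b-NK,b)$. On this interval, the sums of $\|g_u\|$ and of $\|g_{u+h}\|$ are each at most $\beta$, and so $\|w_u\|\le\|w_b\|+2\beta$. These indices contribute at most $2\beta(\|w_b\|+2\beta)$ to the expression in parentheses. Altogether,

$$\|w_b\|^2\le\|w_a\|^2+24\beta^2+4\beta\|w_b\|.$$

Thus $(\|w_b\|-2\beta)^2\le\|w_a\|^2+28\beta^2$, and the lemma follows. □

**Lemma 5.** *For every $\eta>0$ there is a natural number $n(\eta)$, depending only on $\eta,N,\bar c$ and $D$, such that $\delta(x_n)\le\eta\|x_0-z\|$ for all $n\ge n(\eta)$.*

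*Proof.* The case $x_0=z$ is trivial. Otherwise, after translating and rescaling, we may assume that $z=0$ and $\|x_0\|=1$. In this proof $C$ denotes constants depending only on $N$ and $\bar c$.

Let $t\le s\le t+N$. Given $i$, choose $u\in[t,t+N)$ with $r(u)=i$. Then

$$\|x_s-T_ix_s\|\le\|x_s-x_{u+1}\|+\|x_u-x_s\|\le2\sum_{q=t}^{t+N-1}\|g_q\|.$$

Together with (15), this gives

$$\delta(x_s)^2\le\frac{4N}{\bar c}\big(\|x_t\|^2-\|x_{t+N}\|^2\big),\qquad t\le s\le t+N. \tag{17}$$

Fix $n\ge N$. For $0\le l\le n$, put $E(l)=\|x_{n-l}\|^2-\|x_n\|^2$. The function $E$ is nondecreasing and takes values in $[0,1]$. We claim that

$$E(l)\le\frac Cl+C\Big(D(l^{12})\big(E(l^{12})-E(l)\big)\Big)^{1/2} \tag{18}$$

whenever $l\ge\max\{N,2\}$ and $l^{12}\le n$.

Put $k=n-l$ and divide $[k-Nl^4,k)$ into $l^4$ intervals of length $N$. Across one of them, $\|x_t\|^2$ decreases by at most $l^{-4}$. Write its left endpoint as $k-h$. By (17),

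$$1\le h\le Nl^4,\qquad\delta(x_{k-h})\le Cl^{-2}. \tag{19}$$

Next divide $[k-hl^6,k)$ into $l^6$ intervals of length $h$. They lie in $[n-l^{12},n-l)$, since $l+Nl^{10}\le l^{12}$. By (15), one of them, say $[a,a+h)$, satisfies

$$\|x_{a+h}-x_a\|^2\le\frac{h}{\bar c\,l^6}\le\frac{N}{\bar c\,l^2}.$$

Apply Lemma 4 with $b=k-h$ and $K=\lfloor D(l^{12})\rfloor$. In view of (15), it bounds $\|x_k-x_{k-h}\|$ by the right-hand side of (18). Moreover, nonexpansiveness gives

$$\|x_{t+1}-x_{k-h}\|\le\|x_t-x_{k-h}\|+\delta(x_{k-h})$$

for every $t$. Therefore

$$E(l)\le\|x_{k-h}\|^2-\|x_n\|^2\le2\|x_n-x_{k-h}\|\le2\|x_k-x_{k-h}\|+2l\,\delta(x_{k-h}).$$

By (19), this proves (18).

Now suppose that $\delta(x_n)>\eta$. By (17), $E(N)\ge\theta:=\bar c\eta^2/(4N)$. With $C$ as in (18), fix an integer $l_0\ge\max\{N,2,2C/\theta\}$ and put $l_j=l_0^{12^j}$. If $j\ge1$ and $l_j\le n$, then (18) yields

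$$E(l_j)-E(l_{j-1})\ge\frac{\theta^2}{4C^2D(l_j)}.$$

Since $E\le1$, we obtain

$$\sum_{j\ge1,\ l_j\le n}\frac1{D(l_j)}\le\frac{4C^2}{\theta^2}. \tag{20}$$

On the other hand,

$$\int_{l_j}^{l_{j+1}}\frac{dt}{tD(t)\log t}\le\frac{\log12}{D(l_j)},$$

so $\mathcal I(D)=\infty$ implies that $\sum_j1/D(l_j)=\infty$. Hence (20) bounds $n$ in terms of $\eta,N,\bar c$ and $D$. □

*Proof of Theorem 4.* Let $\{x_n\}$ now be an $\epsilon$-orbit. As in [12], compare it with the exact orbit which starts from $x_k$ at time $k$. At time $n$, the distance between the two is at most $\sum_{t=k}^{n-1}\epsilon_t$. Every shift of $r$ is $N$-almost cyclic and has balance function at most $D$. Lemma 5 therefore gives

$$\delta(x_n)\le\eta\|x_k-z\|+2\sum_{t=k}^{n-1}\epsilon_t\qquad\text{if }n-k\ge n(\eta). \tag{21}$$

Under the assumptions of (a), take $k=n-n(\eta)$. Letting first $n\to\infty$ and then $\eta\to0$, we get $\delta(x_n)\to0$.

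For (b), choose an increasing sequence of integers $b_j\ge n(j^{-2})$. Divide the nonnegative integers into consecutive intervals $J_1,J_2,\dots$ of lengths $b_1,b_2,\dots$, and set

$$\epsilon_t=\frac1{jb_j},\qquad t\in J_j.$$

This sequence is positive, nonincreasing and nonsummable, and it tends to zero.

Let $\{x_n\}$ be any $\epsilon$-orbit, bounded or not. For $n\in J_{j+1}$, take $k=\min J_j$. Then $n-k\ge b_j$, and (1) and (3) imply that $\|x_k-z\|\le\|x_0-z\|+j$. By (21),

$$\delta(x_n)\le\frac{\|x_0-z\|+j}{j^2}+\frac4j,$$

so again $\delta(x_n)\to0$.

In both cases, $\|x_n-x_{n+1}\|\le\delta(x_n)+\epsilon_n\to0$. Thus (2) holds, and Theorem 4 is proved. □
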